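# ONE LOGARITHM, NO EXPONENTIAL: FROM MUTUAL INFORMATION TO VARIANCE STABILITY AND PRIVACY IN RISK ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mutual information and the variance of an algorithm's output distribution both control generalization, but on different scales. An algorithm that retains $J$ nats about its sample can have a variance measure $V_2$ exponential in $J$. We determine when this gap can be closed by changing the algorithm, for the task of estimating all population risks of a bounded loss on a finite domain. Suppose that an estimator uses $n$ samples and, under every distribution, has expected error at most $\varepsilon$ and mutual information at most $J$. We convert it into an estimator with error $\mathcal O(\varepsilon\log(J+2))$ that has small $V_\alpha$, for any prescribed finite $\alpha$, and satisfies approximate differential privacy. The new sample size is polynomial in $n$ and $J$, and is independent of the size of the domain and of the hypothesis class. More generally, error $\mathcal O(k\varepsilon)$ costs $\exp(J/2^k)\,\mathrm{poly}(n,J)$ samples. We construct problems on which error $k\varepsilon$ requires $\exp(J/2^{\mathcal O(k)})$ samples, so the logarithmic loss in accuracy is necessary. Up to such a loss, mutual information, total variation, variance and privacy are polynomially equivalent constraints on risk estimation.

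## 1 INTRODUCTION

Information-theoretic analyses explain generalization by how weakly an algorithm's output depends on its training sample. Xu & Raginsky (2017) measure this dependence by mutual information (MI), and Bu et al. (2020) refine their bound using the information in individual samples. The paper *One Measure, Many Bounds* (Anonymous; see also Momeni Hamaneh et al., 2026) uses the correlation measure $V_\alpha$ of Mojahedian et al. (2019) instead. This measure is total variation (TV) at $\alpha=1$ and sums the standard deviations of the output probabilities at $\alpha=2$. That paper proposes $V_2$ as a notion of stability and asks when it can be guaranteed to be small.

For a fixed algorithm, small variance is a much stronger requirement than small information. A deterministic algorithm whose output is uniform on $M$ values has MI equal to $\log M$, while $V_2=\sqrt{M-1}$. The question that remains concerns problems. If a problem can be solved with little information, can it also be solved with low variance from a comparable number of samples?

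Qualitative answers are known. For binary classification, learning with little information (Bassily et al., 2018), TV stability and approximate differential privacy (DP) are all characterized by finite Littlestone dimension (Livni & Moran, 2020; Bun et al., 2020; Pradeep et al., 2022; Moran et al., 2023). These equivalences do not preserve sample complexity. Polynomial equivalences hold among DP, replicability and TV stability (Bun et al., 2023; Kalavasis et al., 2023), and extend to privacy measures that satisfy a strong composition axiom (Blanc et al., 2025). They do not cover an algorithm that retains many nats. For such an algorithm, the standard route is to repeat it until an output of probability $e^{-\mathcal O(J)}$ recurs, as in Bun et al. (2020). This has exponential cost.

We study the question for *risk estimation*, where the algorithm outputs a distribution that approximates the population risk of every hypothesis. In the privacy literature this task is called query release or synthetic data generation. General private algorithms for it depend on the domain size (Blum et al., 2008; Hardt & Rothblum, 2010) or on Littlestone dimensions (Bousquet et al., 2020; Ghazi et al., 2021a). When error is measured in TV distance, every distribution learner can be made private (Afzali et al., 2026). For general losses some assumption is needed, since even thresholds cannot be released privately from a number of samples independent of the domain (Bun et al., 2015). We show that an MI bound suffices. To our knowledge, this is the first conversion for this task whose cost is polynomial in the information and involves no other parameter of the problem.

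**Contributions.** All results concern bounded losses on finite domains. The given estimator uses $n$ samples and has error at most $\varepsilon$ and MI at most $J$ under *every* distribution.

1. **A Polynomial Conversion:** We obtain an estimator with small $V_\alpha$ and approximate DP that has error $\mathcal O(\varepsilon\log(J+2))$ and uses $\mathrm{poly}(n,J)$ samples. The conversion is statistical, and we make no claim about running time.

2. **The Trade-off Between Accuracy and Samples:** Error $\mathcal O(k\varepsilon)$ is achievable with $\exp(J/2^k)\,\mathrm{poly}(n,J)$ samples, and error $k\varepsilon$ can require $\exp(J/2^{\mathcal O(k)})$.

3. **An Equivalence of Measures:** Individual-sample MI, full MI, $V_2$, TV stability and DP with a large privacy parameter are polynomially equivalent for risk estimation, up to a logarithmic factor in the error.

4. **A New Stability Condition:** We introduce *erasure tolerance*, which requires the output to remain guessable after some samples are deleted. We show that it can be amplified without increasing the information.

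Section 2 fixes the setting, and Section 3 states the upper and lower bounds. Section 4 draws consequences for specific measures. Section 5 develops erasure tolerance and proves the upper bound, and Section 6 describes the hard instance. Section 7 lists open questions.

## 2 PRELIMINARIES

This section defines the estimation task and the dependence measures. Logarithms are natural. The letter $C$ denotes an absolute constant whose value may change between occurrences.

### 2.1 RISK ESTIMATION SETUP

Let $\mathcal Z$ and $\mathcal W$ be finite instance and hypothesis spaces, and let $\ell:\mathcal W\times\mathcal Z\to[0,1]$ be a loss. The population risk is $L_\mu(w)=\mathbb E_{Z\sim\mu}[\ell(w,Z)]$. We compare distributions on $\mathcal Z$ in the seminorm

$$\|\mu-\nu\|:=\max_{w\in\mathcal W}|L_\mu(w)-L_\nu(w)|. \tag{1}$$

**Definition 2.1.** *An estimator is a randomized algorithm $A$ that maps $S=(Z_1,\dots,Z_n)$ to an element $U$ of a finite set $\mathcal U$ of distributions on $\mathcal Z$. It has error at most $\varepsilon>0$ if $\mathbb E\|U-\mu\|\le\varepsilon$, and information at most $J$ if $I(S;U)\le J$. Both conditions are required for $S\sim\mu^{\otimes n}$ and every $\mu$.*

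We write $A(u|s)$ or $p(u|s)$ for the output probabilities, and $s_{-R}$ for $s$ with the positions in $R$ removed. We assume $n\ge2$, since extra samples can be ignored.

An algorithm that outputs an arbitrary estimate of $L_\mu$ fits this definition after projection onto the nearest risk function and rounding. Projection at most doubles the error, rounding adds arbitrarily little, and neither increases the information. The setting includes mean estimation on any finite subset of the unit ball of a normed space: take $\ell(w,z)=(1+\langle w,z\rangle)/2$ with $w$ in a fine net of the dual ball.

### 2.2 MEASURES OF DEPENDENCE

For $1\le\alpha<\infty$, the correlation measure of Mojahedian et al. (2019) is

$$V_\alpha(S;U)=\sum_{u}\big\|p(u|S)-p(u)\big\|_\alpha, \tag{2}$$

where $\|\cdot\|_\alpha$ is the $L_\alpha$-norm over $S$. It is non-decreasing in $\alpha$. By Minkowski's inequality, post-processing $U$ cannot increase it. The value $V_1$ is twice the TV distance between the joint and product laws, and $V_2=\sum_u\sqrt{\mathrm{Var}_S[p(u|S)]}$.

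**Differential Privacy.** An algorithm is $(\rho,\delta)$-DP if $A(E|s)\le e^\rho A(E|s')+\delta$ for all events $E$ and all $s,s'$ that differ in one position (Dwork et al., 2006).

We use the following classical description of channel capacity.

**Theorem 2.1** (Gallager, 1968, Theorem 4.5.1). *Let $G(y|z)$ be a channel between finite alphabets such that $I(Z;Y)\le\kappa$ for every input distribution. Then some distribution $Q$ satisfies $D_{\mathrm{KL}}(G(\cdot|z)\|Q)\le\kappa$ for every $z$.*

## 3 THE CONVERSION THEOREM

We first state the general trade-off, then its polynomial regime, and finally the lower bound.

### 3.1 A GENERAL BOUND ON THE SAMPLE SIZE

**Theorem 3.1.** *Suppose that an estimator uses $n$ samples and has error at most $\varepsilon$ and information at most $J$. Let $k\ge1$ be an integer, and let $\alpha\in[1,\infty)$, $\rho\in(0,1]$ and $\delta\in(0,1/2]$. Then there is a $(\rho,\delta)$-DP estimator with sample size*

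$$N\le e^{J/2^k}\,(n+J)^C\,\frac{\alpha\log^2(1/\delta)}{\rho^2} \tag{3}$$

*whose output $U^*$ satisfies, for every $\mu$ and $S\sim\mu^{\otimes N}$,*

$$V_\alpha(S;U^*)\le\rho\qquad\text{and}\qquad\mathbb P\big[\|U^*-\mu\|>Ck\varepsilon\big]\le\delta. \tag{4}$$

The proof is given in Section 5, with supporting arguments in Appendices A–D.

**Remark** (The Trade-off in $k$). *Each increment of $k$ adds $\mathcal O(\varepsilon)$ to the error and replaces the exponential factor by its square root. We have not optimized the degree of the polynomial factor.*

### 3.2 THE POLYNOMIAL REGIME

Choosing $k=\lceil\log_2(J+2)\rceil$ removes the exponential factor.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, $(n+J)^C\alpha\rho^{-2}\log^2(1/\delta)$ samples suffice for a $(\rho,\delta)$-DP estimator that, under every $\mu$, has $V_\alpha(S;U^*)\le\rho$ and satisfies*

$$\|U^*-\mu\|\le C\varepsilon\log(J+2)\quad\text{with probability at least }1-\delta. \tag{5}$$

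### 3.3 A MATCHING LOWER BOUND

The dependence on $k$ in Theorem 3.1 is optimal up to rescaling $k$ by a constant.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. For every integer $k\ge1$ and every $J\ge2^{Ck}$, there is a problem with a deterministic estimator of sample size at most $2^{Ck}$, error at most $\varepsilon=1/(4k)$ and information at most $J$. On this problem, suppose that an $N$-sample estimator satisfies $\mathbb P[\|U-\mu\|\le k\varepsilon]\ge3/4$ for every $\mu$. If it has $V_1(S;U)\le1/4$ for every $\mu$, or if it is $(1,1/(8N))$-DP, then*

$$N\ge\exp\big(J/2^{Ck}\big). \tag{6}$$

**Remark** (The Logarithm Is Necessary). *For large $J$, take $k=\lfloor(\log_2J)/(2C)\rfloor$. The given estimator then uses at most $\sqrt J$ samples, while a stable estimator with error $k\varepsilon$ needs $e^{\sqrt J}$. Hence the factor $\log(J+2)$ in Corollary 3.1 cannot be replaced by $o(\log J)$. Since $V_\alpha\ge V_1$, this holds for every $\alpha$.*

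## 4 CONSEQUENCES FOR SPECIFIC MEASURES

The assumption on the full mutual information can be replaced by several others. This section states the resulting equivalence and interprets it for variance and for privacy.

### 4.1 EQUIVALENCE OF INFORMATION, TOTAL VARIATION, VARIANCE AND PRIVACY

**Theorem 4.1.** *Let $P\ge2$ and $\varepsilon\in(0,1/3]$. Suppose that an estimator with at most $P$ samples and error at most $\varepsilon$ satisfies one of the following conditions:*

- *(a) $I(Z_i;U)\le P$ for every $i$ and every $\mu$;*
- *(b) $I(S;U)\le P$ for every $\mu$;*
- *(c) $V_2(S;U)\le e^P$ for every $\mu$;*
- *(d) $V_1(S;U)\le1/4$ for every $\mu$;*
- *(e) it is $(P,\varepsilon/P)$-DP.*

*Then there is an estimator with at most $P'=(P\log(1/\varepsilon))^C$ samples and error at most $C\varepsilon\log P$ that is $(1,\varepsilon/P')$-DP and has $V_2\le1/4$ and MI at most $1/2$ under every $\mu$. In particular, it satisfies all five conditions with $P'$ in place of $P$.*

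*Proof Sketch.* Conditions (a), (c) and (e) each give an estimator with polynomially bounded information, to which Corollary 3.1 applies. Condition (d) allows us to apply the last step of the conversion directly. The details are in Appendix E. $\square$

### 4.2 THE $\alpha=2$ CASE: LEARNING WITH LOW VARIANCE

Let $W$ minimize $L_{U^*}$, where $U^*$ comes from Corollary 3.1 with $\alpha=2$. With probability at least $1-\delta$, the excess risk of $W$ is at most $2C\varepsilon\log(J+2)$. Moreover,

$$\sum_{w}\sqrt{\mathrm{Var}_S[p(w|S)]}\le\rho. \tag{7}$$

The variance bound of Anonymous (Theorem 4.1) then gives generalization error at most $\sigma\rho/\sqrt N$ for every $\sigma^2$-subgaussian loss. Thus a low-information estimator yields a learner for which that bound is small under every distribution.

### 4.3 PRIVACY AMPLIFICATION AND INFORMATION LOWER BOUNDS

Reducing a privacy parameter from $P$ to $1$ by subsampling multiplies the sample size by about $e^P$. Condition (e) shows that for risk estimation a polynomial factor suffices, at a logarithmic cost in accuracy.

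The conversion also transfers lower bounds. Suppose that every $(1,\delta)$-DP estimator that achieves error $\gamma$ with probability $1-\delta$ needs at least $N^*\ge2$ samples. By Corollary 3.1, every estimator with error at most $\gamma/(C\log N^*)$ satisfies

$$n+J\ge\big(N^*/\log^2(1/\delta)\big)^{1/C}. \tag{8}$$

An exponential conversion would give only a bound logarithmic in $N^*$.

## 5 ERASURE TOLERANCE: A SUFFICIENT CONDITION FOR POLYNOMIAL CONVERSION

An output that carries $J$ nats can depend strongly on only about $J$ of the samples. If it can still be guessed after those samples are deleted, then it can be guessed from a fresh sample. The following definition makes the second requirement precise.

**Definition 5.1** (Erasure Tolerance). *An estimator $B$ is $(r,D)$-tolerant if there are weights $0\le B^\circ(u|s)\le B(u|s)$, with $\sum_uB^\circ(u|s)\ge0.95$ for every $s$, such that the following holds. For every set $R$ of at most $r$ positions, there are distributions $Q_R(\cdot|s_{-R})$ with*

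$$B^\circ(u|s)\le e^D\,Q_R(u|s_{-R})\qquad\text{for all }u,s. \tag{9}$$

The same weights $B^\circ$ serve every $R$, so the erased set may depend on the output. The parameter $D$ may be large, since it will enter the sample size only polynomially.

**Tolerating One Erasure.** Let $A$ be the estimator in Theorem 3.1 and put $m=n^2$. Define a *gate* $G$ from $\mathcal Z^m$ to $\mathcal Z$ as follows. It selects $n$ of its inputs uniformly without replacement, in random order, runs $A$ on them, and draws one point from the resulting distribution.

**Lemma 5.1.** *(a) If the inputs of $G$ are i.i.d. from $\nu$, its output law $\Phi(\nu)$ satisfies $\|\Phi(\nu)-\nu\|\le\varepsilon$. (b) There are distributions $Q_i(\cdot|s_{-i})$ such that $D_{\mathrm{KL}}(G(\cdot|s)\|Q_i(\cdot|s_{-i}))\le6J$ for all $s$ and $i$.*

Part (b) is a worst-case leave-one-out condition of the kind studied by Cuff & Yu (2016) and Feldman & Steinke (2018). Here its parameter is large, and it follows from an assumption on i.i.d. inputs alone.

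**Amplifying the Tolerance.** The output of a gate is a data point, so gates can be composed. We connect them in a randomly wired network in which each layer halves the number of erasures. Random wiring as a means of error correction goes back to von Neumann (1956), and our expansion argument is of the type used for expander codes (Sipser & Spielman, 1996). We then apply $A$ to the outputs of $n$ independent networks. These outputs are i.i.d., so the information remains at most $J$ whatever the size of the networks.

**Lemma 5.2.** *Let $h\ge1$ be an integer and $r=2^h$. There is an estimator $B$ with sample size $N_0\le(nr)^C$, error at most $(2h+1)\varepsilon$ and information at most $J$ that is $(r,D)$-tolerant with $D\le(J+1)(nr)^C$.*

**Building a Prior from Fresh Data.** Write $P_\mu$ for the output law of $B$ on i.i.d. samples from $\mu$. We say that $B$ has an *$(N_1,D_1)$-prior* if there is a map $T\mapsto Q_T$ from $\mathcal Z^{N_1}$ to distributions on $\mathcal U$ such that, for every $\mu$,

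$$\mathbb P\big[Q_T(U)\ge e^{-D_1}P_\mu(U)\big]\ge3/4\qquad\text{for independent }U\sim P_\mu,\ T\sim\mu^{\otimes N_1}. \tag{10}$$

**Lemma 5.3.** *Let $k\ge1$. Suppose that $B$ has sample size $N_0\ge2$ and information at most $J$, and is $(2^{k+4},D)$-tolerant. Put $v=\lceil e^{2+J/2^k}\log N_0\rceil$. Then $B$ has an $(N_1,D_1)$-prior with $N_1=N_0v$ and $D_1=D+N_0\log(v+1)+3$.*

The proof uses rejection sampling, as in Harsha et al. (2010), one sample at a time. It rebuilds almost all of a training set inside fresh data, in the spirit of the spread lemma of Alweiss et al. (2021).

**Selecting a Stable Output.** The last step computes priors on many batches and favors outputs that many of them support.

**Lemma 5.4.** *Suppose that $B$ uses at most $N_1$ samples, has error at most $\tau$, and has an $(N_1,D_1)$-prior with $D_1\ge1$. For $\alpha,\rho,\delta$ as in Theorem 3.1, there is a $(\rho,\delta)$-DP estimator with at most $CN_1\alpha\rho^{-2}(D_1+\log(1/\delta))^2$ samples such that $V_\alpha(S;U^*)\le\rho$ and $\mathbb P[\|U^*-\mu\|>150\tau]\le\delta$ for every $\mu$.*

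This is a variant of the exponential mechanism (McSherry & Talwar, 2007) for sparse scores (Beimel et al., 2013). It parallels the use of list global stability by Ghazi et al. (2021a; 2021b). We give a full proof because we also need to control $V_\alpha$.

*Proof of Theorem 3.1.* We may assume $k\le\lceil\log_2(J+2)\rceil$, because at that value $e^{J/2^k}\le e$ and the statement for larger $k$ follows. Apply Lemma 5.2 with $h=k+4$. Then $r\le32(J+2)$, so $N_0$ and $D$ are at most $(n+J)^C$. Lemma 5.3 gives a prior with $N_1\le e^{J/2^k}(n+J)^C$ and $D_1\le(n+J)^C$. Lemma 5.4 with $\tau=(2k+9)\varepsilon$ completes the proof. $\square$

## 6 A HARD INSTANCE

This section describes the problem behind Theorem 3.2. The full proof is in Appendix F.

### 6.1 SETUP: SHARED COORDINATES

**Estimation Task.** Fix integers $t>d\ge14$. Let $\mathcal E$ be the family of $d$-element subsets of $[t]$, and put $q=8|\mathcal E|$. Hypotheses are strings in $\mathcal W=[q]^{\mathcal E}$, and instances are partial strings in $\mathcal Z=([q]\cup\{*\})^{\mathcal E}$.

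For $X\subseteq[t]$, the restriction $z|_X$ keeps the coordinates $\sigma\supseteq X$ and replaces the others by $*$. Call $X$ a *witness* for $z,z'$ if $z_\sigma=z'_\sigma\ne*$ for every $\sigma\in\mathcal E$ containing $X$. Let $\Delta(z,z')$ be the smallest size of a witness. Every set of size $d+1$ is a witness, so $\Delta\le d+1$. Taking unions of witnesses shows that $\Delta$ satisfies the triangle inequality. The loss is

$$\ell(w,z)=\frac{\log(1+\Delta(w,z))}{\log(d+2)}. \tag{11}$$

**Estimation Algorithm.** Take $n=d$ samples. For each $i$, choose $i'\ne i$ minimizing $\Delta(Z_i,Z_{i'})$ and a smallest witness $X_i$ for this pair, breaking ties by a fixed rule. Output the empirical distribution of the points $Y_i=Z_i|_{X_i}$.

### 6.2 RESULTS: LOW INFORMATION WITHOUT STABILITY

The estimator releases only patterns that occur twice in its sample, which bounds its information by $\mathcal O(d^2\log t)$. For each hypothesis, restriction at most triples its distance to all but one of the samples. The error is therefore $\mathcal O(1/\log d)$.

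Now let each sample be $w|_{\{a\}}$, where $w$ is a hidden random string and $a$ is uniform in $[t]$. An estimate with error $1/4$ must reveal a coordinate of $w$, and each coordinate occurs in only a $d/t$ fraction of the population. The output can therefore be traced to the sample unless $N$ is of order at least $t/d$. This last step is a standard tracing argument (Bun et al., 2014; see also Moran et al., 2026).

## 7 CONCLUSION AND FUTURE WORK

For distribution-free risk estimation, a bound on mutual information can be converted into low variance and differential privacy at polynomial cost. The conversion loses a logarithmic factor in accuracy, and this loss is necessary.

The proof feeds an estimator its own output. It therefore does not apply to a learner that returns only a hypothesis, or to an estimator whose guarantees hold only on a parametric family. We leave the following questions open.

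- **Binary Classification:** Does every low-information PAC learner for a class of total binary functions yield a private learner with polynomial overhead?
- **The Optimal Polynomial:** What is the smallest exponent in Corollary 3.1?
- **Zero-One Losses:** The loss in Section 6 is real-valued. Is the logarithmic factor also necessary when $\ell$ takes only the values $0$ and $1$?

## REFERENCES

M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, and V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

Anonymous. One measure, many bounds: Bridging TV, variance, and mutual information. Manuscript.

R. Bassily, S. Moran, I. Nachum, J. Shafer, and A. Yehudayoff. Learners that use little information. *ALT*, 2018.

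A. Beimel, K. Nissim, and U. Stemmer. Private learning and sanitization: Pure vs. approximate differential privacy. *RANDOM*, 2013.

G. Blanc, W. Pires, and T. Pitassi. Differential privacy from axioms. arXiv:2511.21876, 2025.

A. Blum, K. Ligett, and A. Roth. A learning theory approach to non-interactive database privacy. *STOC*, 2008.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

O. Bousquet, R. Livni, and S. Moran. Synthetic data generators: Sequential and private. *NeurIPS*, 2020.

Y. Bu, S. Zou, and V. Veeravalli. Tightening mutual information-based bounds on generalization error. *IEEE Journal on Selected Areas in Information Theory*, 2020.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.

M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. *FOCS*, 2015.

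M. Bun, R. Livni, and S. Moran. An equivalence between private classification and online prediction. *FOCS*, 2020.

M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.

P. Cuff and L. Yu. Differential privacy as a mutual information constraint. *CCS*, 2016.

C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT*, 2006.

V. Feldman and T. Steinke. Calibrating noise to variance in adaptive data analysis. *COLT*, 2018.

R. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. *STOC*, 2021a.

B. Ghazi, R. Kumar, and P. Manurangsi. User-level differentially private learning via correlated sampling. *NeurIPS*, 2021b.

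M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 2010.

A. Kalavasis, A. Karbasi, S. Moran, and G. Velegkas. Statistical indistinguishability of learning algorithms. *ICML*, 2023.

R. Livni and S. Moran. A limitation of the PAC-Bayes framework. *NeurIPS*, 2020.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

M. M. Mojahedian, S. Beigi, A. Gohari, M. H. Yassaee, and M. R. Aref. A correlation measure based on vector-valued $L_p$-norms. *IEEE Transactions on Information Theory*, 2019.

M. H. Momeni Hamaneh, M. M. Mojahedian, and M. H. Yassaee. Generalization bounds via vector-valued $L_p$ correlation $V_\alpha$. arXiv:2610.29425, 2026.

S. Moran, H. Schefler, and J. Shafer. The Bayesian stability zoo. *NeurIPS*, 2023.

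S. Moran, A. Shlimovich, and C. Yan. Separating online and private learnability using random graphs. arXiv:2612.36889, 2026.

A. Pradeep, I. Nachum, and M. Gastpar. Finite Littlestone dimension implies finite information complexity. *ISIT*, 2022.

M. Sipser and D. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 1996.

J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

# A PROOF OF LEMMA 5.1

For part (a), the selected inputs are i.i.d. from $\nu$, so $\Phi(\nu)=\mathbb E[U]$. By convexity, $\|\Phi(\nu)-\nu\|\le\mathbb E\|U-\nu\|\le\varepsilon$.

For part (b), fix $i$ and $s_{-i}$, and let the $i$-th input be $Z\sim\pi$ for an arbitrary $\pi$. Let $S'$ be the selected inputs, $U$ the output of $A$, and $Y$ the output of the gate. Let $E$ be the event that position $i$ is selected. This event is independent of $Z$, and on its complement $Y$ is independent of $Z$. Hence

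$$I(Z;Y)\le I(Z;Y\mid E)\le I(S';U\mid E). \tag{12}$$

Now consider an auxiliary sample of $n$ independent draws. With probability $1/n$, a draw is *fresh* and comes from $\pi$. Otherwise it equals $s_j$ for a uniform index $j\ne i$. Let $E'$ be the event that exactly one draw is fresh and the other $n-1$ draws use distinct indices. Then

$$\mathbb P[E']\ge\Big(1-\frac1n\Big)^{n-1}\Big(1-\frac{\binom{n-1}{2}}{n^2-1}\Big)\ge\frac1{2e}>\frac16. \tag{13}$$

Conditioned on $E'$, the auxiliary sample has the law of $S'$ conditioned on $E$.

The auxiliary sample is i.i.d., so its mutual information with the output of $A$ is at most $J$. For a fixed channel, mutual information is non-negative and concave in the input law. Therefore $J\ge\mathbb P[E']\,I(S';U\mid E)$. By (12), $I(Z;Y)\le6J$ for every $\pi$, and Theorem 2.1 supplies $Q_i(\cdot|s_{-i})$. $\square$

# B PROOF OF LEMMA 5.2

**Step 1: Construct the estimator.** A *block* has $m^2$ input wires. It applies one gate to each of $m$ disjoint groups of $m$ wires, and one more gate to the $m$ results.

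A *network* has layers $0,\dots,h$, each with $M=800\,nhr\,m^8$ nodes. Layer $0$ holds $M$ samples. Each node in a later layer is the output of its own block, whose wires are attached to independent uniform nodes of the preceding layer. The output of the network is the first node of layer $h$.

The estimator $B$ runs $n$ independent networks on disjoint groups of samples and applies $A$ to their outputs. Its sample size is $N_0=nM$, and it contains $\Gamma=nhM(m+1)$ gates. Both numbers are at most $(nr)^C$.

**Step 2: Bound the error and the information.** Let $\hat\nu_l$ be the empirical distribution of layer $l$ in one network. Given the values in layer $l-1$, the inputs of a block in layer $l$ are i.i.d. from $\hat\nu_{l-1}$. Its output therefore has law $\Phi(\Phi(\hat\nu_{l-1}))$. Lemma 5.1(a) and convexity give

$$\|\mathbb E\hat\nu_l-\mathbb E\hat\nu_{l-1}\|\le2\varepsilon.$$

Since $\mathbb E\hat\nu_0=\mu$, the output law $\nu=\mathbb E\hat\nu_h$ of the network satisfies $\|\nu-\mu\|\le2h\varepsilon$.

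The final application of $A$ receives $n$ i.i.d. draws from $\nu$. Hence $B$ has error at most $(2h+1)\varepsilon$. By data processing, it has information at most $J$.

**Step 3: Show that erasures die out.** Call the wiring *good* if the following holds in every layer of every network. For each $1\le g\le r$, there is no set of $2g$ nodes in the preceding layer that receives at least four wires from each of $g$ blocks. For a fixed layer and a fixed $g$, the probability of a violation is at most

$$\binom Mg\binom M{2g}\left[\frac{m^8}{24}\Big(\frac{2g}M\Big)^4\right]^g\le\Big(\frac{e^3m^8g}{6M}\Big)^g\le\Big(\frac1{200nh}\Big)^g. \tag{14}$$

Summing over $g$ and the $nh$ layers shows that the wiring is good with probability at least $0.99$.

Fix a good wiring and a set $R$ of at most $r$ sample positions. Mark these positions as *lost*. Proceeding upward, mark a gate as lost if at least two of its wires come from lost positions or lost gates. Wires are counted with multiplicity. The output of a block can be lost only if at least four of its wires come from lost nodes.

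Suppose that a layer has $a$ lost nodes, with $1\le a\le r$. Goodness with $g=\lceil a/2\rceil$ shows that the next layer has at most $g-1<a/2$ lost nodes. Since $r=2^h$, no node in layer $h$ is lost.

**Step 4: Truncate the gates.** Put $K=100\,\Gamma m(6J+1)$ and define

$$G^\circ(y|s)=\min\Big\{G(y|s),\ e^K\min_iQ_i(y|s_{-i})\Big\}. \tag{15}$$

For any distributions $P$ and $Q$, we have $\mathbb E_P[(\log(P/Q))_+]\le D_{\mathrm{KL}}(P\|Q)+1$. By Lemma 5.1(b) and Markov's inequality, truncation therefore removes mass at most $m(6J+1)/K=1/(100\Gamma)$ on every input.

Define $B^\circ$ by replacing every gate with $G^\circ$ and giving weight zero to wirings that are not good. Then $B^\circ\le B$, and its total mass is at least $0.99^2>0.95$ on every input.

**Step 5: Dominate the output.** Fix a good wiring, $s$ and $R$. The weight of an assignment of values to all gates, together with an output $u$, is a product. It has one factor $G^\circ$ for each gate and one factor for the final application of $A$.

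Each gate that is not lost has a wire $i$ such that none of its other wires comes from a lost position or gate. Bound its factor by $e^KQ_i$. Bound the factor of each lost gate by $G$. By Step 3, the factor for $A$ involves no lost value.

The values of lost gates and lost positions now occur only in the factors of lost gates. Summing over the values of lost gates in reverse topological order removes these factors. What remains is at most $e^{K\Gamma}$ times a probability distribution on $u$ and the other gate values. This distribution depends on $s$ only through $s_{-R}$.

Take its marginal on $u$ and average over the wiring, using any fixed distribution when the wiring is not good. This defines $Q_R$ and proves (9) with $D=K\Gamma\le(J+1)(nr)^C$. $\square$

# C PROOF OF LEMMA 5.3

Put $r=2^{k+4}$ and $\Lambda=e^{2+J/2^k}$.

**Step 1: Define the prior.** Arrange $T$ in $N_0$ rows of length $v$. To sample from $Q_T$, make one of $v+1$ equally likely choices in each row, independently: select one of its entries, or erase the row. If the set $R$ of erased rows has size at most $r$, sample from $Q_R$ applied to the selected entries. Otherwise return a fixed output.

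**Step 2: Rebuild a training set.** Draw $U\sim P_\mu$ and $T$ independently. We construct $S=(Z_1,\dots,Z_{N_0})$ and a set $R$ so that $(S,U)$ has the joint law of the input and output of $B$, and $Z_i$ is an entry of row $i$ whenever $i\notin R$.

At step $i$, let $\pi_i$ be the conditional law of the $i$-th input of $B$, given the output $U$ and the preceding inputs $Z_{<i}$. Put $g_i=d\pi_i/d\mu$ and $a_i=\pi_i\{g_i\le\Lambda\}$. Accept each entry $z$ of row $i$ independently with probability $g_i(z)\mathbf 1\{g_i(z)\le\Lambda\}/\Lambda$.

Row $i$ is independent of $U$ and of all earlier steps. The probability that some entry is accepted is therefore

$$1-(1-a_i/\Lambda)^v\ge a_i\big(1-(1-1/\Lambda)^v\big)\ge a_i(1-1/N_0), \tag{16}$$

where the first inequality uses concavity in $a_i$. Given that some entry is accepted, the first one has law $\pi_i(\cdot\mid g_i\le\Lambda)$.

Use an extra coin to reduce the probability of success to exactly $a_i(1-1/N_0)$. On success, let $Z_i$ be the first accepted entry. This accounts for the measure $(1-1/N_0)\mathbf 1\{g_i\le\Lambda\}\pi_i$, which is at most $\pi_i$. On failure, put $i$ in $R$ and draw $Z_i$ from the normalized remainder of $\pi_i$. Then $Z_i$ has conditional law $\pi_i$, as required.

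**Step 3: Count the failures.** The function $x\log x-x+1$ is non-negative, and it is at least $x(\log\Lambda-1)$ for $x>\Lambda$. Thus

$$1-a_i\le\frac{D_{\mathrm{KL}}(\pi_i\|\mu)}{\log\Lambda-1}.$$

The inputs are independent, so the chain rule gives $\sum_i\mathbb E\,D_{\mathrm{KL}}(\pi_i\|\mu)=I(S;U)\le J$. Hence

$$\mathbb E|R|\le1+\frac J{1+J/2^k}\le2^{k+1}, \tag{17}$$

and $\mathbb P[|R|>r]\le1/8$.

**Step 4: Apply tolerance.** For each $s$, the outputs with $B^\circ(u|s)<e^{-3}P_\mu(u)$ have probability at most $0.05+e^{-3}<0.1$ under $B(\cdot|s)$. So, with probability at least $3/4$, we have $|R|\le r$ and

$$e^{-3}P_\mu(U)\le B^\circ(U|S)\le e^DQ_R(U|S_{-R})\le e^D(v+1)^{N_0}Q_T(U). \tag{18}$$

The two outer terms depend only on the independent pair $(U,T)$. This proves (10). $\square$

# D PROOF OF LEMMA 5.4

Let $C_1$ be a sufficiently large absolute constant, and set

$$\beta=2\alpha,\qquad H=D_1+\log\frac1\delta+4,\qquad b=\Big\lceil\frac{C_1\beta H^2}{\rho^2}\Big\rceil,\qquad\lambda=\frac{8H}b,\qquad\eta=\frac{8\rho}{\sqrt{C_1}}. \tag{19}$$

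Then $\lambda\sqrt{\beta b}\le\eta\le1$ and $\lambda\le\rho/2$. The constants $C$ in Step 3 do not depend on $C_1$.

**Step 1: Define the estimator.** Equip $\Omega=\mathcal U\times(0,1]$ with the product of counting measure and Lebesgue measure. Split the sample into $b$ batches of size $2N_1$. In batch $j$, call the first half $T_j$, and run $B$ on the second half to obtain $\hat U_j$. Define

$$\Omega_j=\big\{(u,x):x\le Q_{T_j}(u),\ \|u-\hat U_j\|\le100\tau\big\}.$$

Each $\Omega_j$ has measure at most $1$. Let $X(\omega)$ be the number of these sets that contain $\omega$, and put

$$F(\omega)=\psi(X(\omega)),\qquad\psi(x)=\big(e^{\lambda x}-e^{2H}\big)_+. \tag{20}$$

Note that $\psi(x)>0$ exactly when $x>b/4$.

Adjoin a default point of measure $1$ with weight $F=e^{3H}$, and associate it with a fixed element of $\mathcal U$. Let $\Theta=\int F$, including the default point. The estimator draws a point with density $F/\Theta$ and returns the associated element of $\mathcal U$. It uses $2N_1b$ samples, as required.

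**Step 2: Prove privacy.** Fix the internal randomness of the runs of $B$. Changing one sample replaces one set $\Omega_j$ by some $\Omega_j'$. Since $\psi(x+1)\le e^\lambda\psi(x)+(e^\lambda-1)e^{2H}$, the new weights satisfy

$$F'\le e^\lambda F+(e^\lambda-1)e^{2H}\mathbf 1_{\Omega'_j}. \tag{21}$$

The default weight is unchanged, so

$$\Theta'\le e^\lambda(\Theta-e^{3H})+(e^\lambda-1)e^{2H}+e^{3H}\le e^\lambda\Theta.$$

By symmetry, $|\log\Theta'-\log\Theta|\le\lambda$. Using (21) and $\Theta'\ge e^{3H}$, we obtain $\mathbb P'[E]\le e^{2\lambda}\mathbb P[E]+e^{-H}$ for every output event $E$. Averaging over the internal randomness proves $(\rho,\delta)$-DP.

**Step 3: Show that the weights concentrate.** Fix $\mu$ and let $f(\omega)=\mathbb P[\omega\in\Omega_1]$. Then $X(\omega)$ is binomial with parameters $b$ and $f(\omega)$, and $\int_\Omega f\le1$. Put $\bar F=\psi(bf)$ on $\Omega$ and $\bar F=e^{3H}$ at the default point. Let $\bar\Theta=\int\bar F$.

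First consider the points with $f\ge1/50$, which have measure at most $50$. By Hoeffding's lemma, $\xi=\lambda(X-bf)$ is subgaussian with variance parameter $\lambda^2b/4\le\eta^2/(4\beta)$. Hence

$$\|e^\xi-1\|_\beta\le\|\xi\|_{2\beta}\,\|e^{|\xi|}\|_{2\beta}\le C\eta.$$

We also have $|F-\bar F|\le(\bar F+e^{2H})|e^\xi-1|$. These points therefore contribute at most $C\eta\bar\Theta$ to $\int\|F-\bar F\|_\beta$.

Next consider the points with $f<1/50$. Here $\bar F=0$ and $F\le e^{8H}\mathbf 1\{X>b/4\}$. A union bound gives $\mathbb P[X\ge b/4]\le2^bf^{b/4}=(16f)^{b/4}$. Since $16f<1/e$,

$$\|F\|_\beta\le16f\,e^{8H+1-b/(4\beta)}.$$

For large $C_1$, the integral of this bound is at most $e^{-b/(8\beta)}\le8\beta/b\le\eta$.

Combining the two cases, and taking $C_1$ large, we obtain

$$\|\Theta-\bar\Theta\|_\beta\le\int\|F-\bar F\|_\beta\le\frac{\rho\,\bar\Theta}{20}. \tag{22}$$

In particular, $\mathbb E\Theta\ge\bar\Theta/2$.

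By Step 2, $\log\Theta$ changes by at most $\lambda$ when one of the $b$ independent sets changes. The bounded differences inequality (Boucheron et al., 2013, Section 6.1) gives

$$\mathbb E\,e^{s(\log\Theta-\mathbb E\log\Theta)}\le e^{s^2b\lambda^2/8}\qquad\text{for all real }s.$$

Taking $s=1$ and $s=-\beta$ yields $\mathbb E\Theta\cdot\|1/\Theta\|_\beta\le e^{\eta^2/4}\le2$. Thus

$$\|1/\Theta\|_\beta\le4/\bar\Theta. \tag{23}$$

**Step 4: Bound $V_\alpha$.** Write

$$\frac F\Theta-\frac{\bar F}{\bar\Theta}=\frac1\Theta\Big[(F-\bar F)+\frac{\bar F}{\bar\Theta}(\bar\Theta-\Theta)\Big].$$

Hölder's inequality, (22) and (23) give $\int\|F/\Theta-\bar F/\bar\Theta\|_\alpha\le0.4\rho$.

The probability $p(u|S)$ is obtained by integrating $F/\Theta$ over the points associated with $u$ and averaging over the internal randomness. By Minkowski's and Jensen's inequalities, there are deterministic numbers $\bar p(u)$ with $\sum_u\|p(u|S)-\bar p(u)\|_\alpha\le0.4\rho$. Centering at the means instead at most doubles this sum. Hence $V_\alpha(S;U^*)\le\rho$.

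**Step 5: Bound the error.** The set $\{(u,x):x\le e^{-D_1}P_\mu(u)\}$ has measure $e^{-D_1}$. A uniform point of it has first coordinate $U\sim P_\mu$. By Markov's inequality, each of $U$ and $\hat U_1$ is within $50\tau$ of $\mu$ with probability at least $0.98$.

Together with (10), this shows that the average of $f$ over the set is at least $0.7$. So $f\ge1/2$ on at least a $0.4$ fraction of it, and

$$\bar\Theta\ge0.4\,e^{-D_1}\big(e^{4H}-e^{2H}\big)\ge e^{4H-D_1}/5.$$

By (23), the default point is chosen with probability at most $20e^{D_1-H}\le\delta/2$.

Call batch $j$ bad if $\|\hat U_j-\mu\|>50\tau$. The probability that at least $b/4$ batches are bad is at most $(16\cdot0.02)^{b/4}\le\delta/2$. Otherwise, every point of $\Omega$ with positive weight lies in $\Omega_j$ for some batch that is not bad. Its first coordinate is then within $150\tau$ of $\mu$. $\square$

# E PROOF OF THEOREM 4.1

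Let $A$ be the given estimator, with sample size $2\le n\le P$. Except in case (d), we first produce an estimator with at most $P^2$ samples, error at most $2\varepsilon$ and information at most $P^C$. In case (b), $A$ itself qualifies. For independent inputs, the chain rule gives

$$I(S;U)\le\sum_iI(Z_i;U\mid Z_{-i}). \tag{24}$$

**Case (a).** Run $A$ on a random ordered subset of $n$ out of $m=n^2$ inputs. This preserves the error. As in Appendix A, fix all inputs except the $i$-th, and let that input be $Z\sim\pi$.

In the auxiliary experiment of Appendix A, write $\tilde Z_j$ for the $j$-th draw and $\tilde U$ for the output of $A$. Let $E'_j$ be the part of $E'$ on which draw $j$ is fresh, so $\mathbb P[E'_j]\ge1/(6n)$. Then

$$\mathbb P[E'_j]\,I(\tilde Z_j;\tilde U\mid E'_j)\le I(\tilde Z_j;\tilde U\mid\mathbf 1_{E'_j})\le I(\tilde Z_j;\tilde U)+\log2\le P+1.$$

The law of $(\tilde Z_j,\tilde U)$ given $E'_j$ is the law of $(Z,U)$ given that input $i$ is placed in position $j$. The placement is independent of $Z$, so $I(Z;U)\le6n(P+1)$. By (24), the new estimator has information at most $6n^3(P+1)$.

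**Case (c).** Let $g_u=p(u|S)/p(u)$. Jensen's inequality gives $D_{\mathrm{KL}}(P_{S|U=u}\|P_S)\le2\log\|g_u\|_2$. Averaging over $u$ and applying Jensen's inequality again, we obtain

$$I(S;U)\le2\log\big(1+V_2(S;U)\big). \tag{25}$$

So the information is at most $2(P+1)$.

**Case (e).** Fix $z_0\in\mathcal Z$ and $u_0\in\mathcal U$. Let $s^{(i)}$ be $s$ with its $i$-th entry replaced by $z_0$. Replace $A(u|s)$ by

$$\min\big\{A(u|s),\ e^P\min_iA(u|s^{(i)})\big\},$$

and move the missing mass to $u_0$. By privacy, the mass moved is at most $n\varepsilon/P\le\varepsilon$. The error is therefore at most $2\varepsilon$.

For each $i$, the new probability of $u$ is at most $e^PA(u|s^{(i)})+\mathbf 1\{u=u_0\}$. This measure has mass $e^P+1$ and does not depend on $s_i$. Each term in (24) is thus at most $\log(e^P+1)$, and the information is at most $n(P+1)$.

In these four cases, apply Corollary 3.1 with $\alpha=2$, $\rho=1/4$ and $\delta=\varepsilon/P'$.

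**Case (d).** Take $Q_T=A(\cdot|T)$. For independent $U\sim P_\mu$ and $T\sim\mu^{\otimes n}$,

$$\mathbb P\big[Q_T(U)<P_\mu(U)/2\big]\le2\,\mathbb E\sum_u\big(P_\mu(u)-Q_T(u)\big)_+=V_1(S;U)\le\frac14.$$

So $A$ has an $(n,1)$-prior. Apply Lemma 5.4 with the same $\alpha,\rho,\delta$ as above.

In every case the sample size is at most $P^C\log^2(P'/\varepsilon)$. This is at most $P'$ when the exponent defining $P'$ is large enough. Since $\|U^*-\mu\|\le1$, the expected error is at most $C\varepsilon\log P+\delta$. Finally, (25) bounds the information by $2\log(5/4)<1/2$. $\square$

# F PROOF OF THEOREM 3.2

We use the problem and the estimator of Section 6.1.

**Step 1: Bound the error.** Let $\hat\mu$ be the empirical distribution of the sample, and put $\gamma=\log3/\log(d+2)$. Fix $w$. Let $i_0$ minimize $\Delta(w,Z_i)$, and call the minimum $\Delta_0$.

Every witness for $w,Y_i$ is a witness for $w,Z_i$. Conversely, the union of $X_i$ with a witness for $w,Z_i$ is a witness for $w,Y_i$. Thus

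$$\Delta(w,Z_i)\le\Delta(w,Y_i)\le\Delta(w,Z_i)+|X_i|. \tag{26}$$

For $i\ne i_0$, we have $|X_i|\le\Delta(Z_i,Z_{i_0})\le2\Delta(w,Z_i)$. So $|\ell(w,Y_i)-\ell(w,Z_i)|\le\gamma$ for these $i$, and $\|U-\hat\mu\|\le\gamma+1/d$.

To compare $\hat\mu$ with $\mu$, note that for every $i$,

$$\Delta(w,Z_i)\le\Delta_0+\Delta(Z_{i_0},Z_i)\le3\Delta(w,Z_i). \tag{27}$$

Given the sample, the middle expression is determined by the pair $(i_0,\Delta_0)$. Hence each loss vector $(\ell(w,Z_i))_{i\le d}$ is within $\gamma$, in the maximum norm, of one of $d(d+2)$ vectors in $[0,1]^d$. Symmetrization and the maximal inequality for finitely many subgaussian variables give

$$\mathbb E\|\hat\mu-\mu\|\le2\gamma+2\sqrt{\frac{2\log(2d(d+2))}d}.$$

The error is therefore at most $C_0/\log d$ for an absolute constant $C_0\ge1$.

**Step 2: Bound the information.** Put $p_X(y)=\mu\{z:z|_X=y\}$. If $(X_i,Y_i)=(X,y)$, then $Z_i$ and another sample both restrict to $y$. This event has probability at most $d\,p_X(y)^2$.

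Jensen's inequality bounds the entropy of any distribution $p$ by $2\log\sum_x\sqrt{p(x)}$. There are at most $(t+1)^{d+1}$ possible sets $X$. So the entropy of $(X_i,Y_i)$ is at most $2\log\big(\sqrt d\,(t+1)^{d+1}\big)$. Summing over $i$, and enlarging $C_0$ if necessary, gives

$$I(S;U)\le C_0d^2\log t\qquad\text{for every }\mu. \tag{28}$$

**Step 3: Trace every accurate estimator.** Consider an $N$-sample estimator with $\mathbb P[\|U-\mu\|\le1/4]\ge3/4$ for every $\mu$. Draw $w$ uniformly from $\mathcal W$, and let $\mu_w$ be the law of $w|_{\{a\}}$ for uniform $a\in[t]$. Since $d\ge14$,

$$L_{\mu_w}(w)\le\frac{\log2}{\log(d+2)}\le\frac14.$$

Run the estimator on a sample from $\mu_w$, and draw $Y\sim U$. With probability at least $3/4$, we have $L_U(w)\le1/2$. Hence $\ell(w,Y)<1$ with probability at least $3/8$. In that event some witness has size at most $d$, so $Y_\sigma=w_\sigma$ for some $\sigma\in\mathcal E$. Let $\sigma(Y)$ be the first such coordinate in a fixed order.

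Say that a point $z$ *touches* $\sigma$ if $z_\sigma\ne*$. Given the sampled indices $a_1,\dots,a_N$, the coordinates of $w$ that no sample touches are uniform and independent of $Y$. The probability that $Y$ matches any of them is at most $|\mathcal E|/q=1/8$. We can therefore fix $w$ such that

$$\mathbb P\big[\sigma(Y)\text{ exists and some }Z_i\text{ touches it}\big]\ge1/4. \tag{29}$$

An independent draw from $\mu_w$ touches any given coordinate with probability $d/t$. Under the product of the laws of $S$ and $Y$, the event in (29) thus has probability at most $Nd/t$. It follows that

$$V_1(S;U)\ge V_1(S;Y)\ge2\Big(\frac14-\frac{Nd}t\Big).$$

So $V_1(S;U)\le1/4$ forces $N\ge t/(8d)$.

Suppose instead that the estimator is $(1,1/(8N))$-DP. Replacing $Z_i$ in its input by an independent copy shows that $Z_i$ touches $\sigma(Y)$ with probability at most $ed/t+1/(8N)$. Summing over $i$ and using (29) gives $N\ge t/(8ed)$. In both cases,

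$$N\ge\frac t{22d}. \tag{30}$$

**Step 4: Choose the parameters.** Set $d=\lceil e^{4C_0k}\rceil\ge55$, $x=J/(C_0d^2)$ and $t=\lfloor e^x\rfloor$. Choose $C$ so that $2^{Ck}\ge C_0d^3$ for all $k\ge1$. The assumption $J\ge2^{Ck}$ gives $x\ge d$, and hence $t>d$.

By Steps 1 and 2, the estimator of Section 6.1 has sample size $d\le2^{Ck}$, error at most $\varepsilon=1/(4k)$ and information at most $J$. Since $k\varepsilon=1/4$, inequality (30) applies to every estimator as in the theorem, and

$$N\ge\frac{e^x}{44d}\ge e^{x/2}\ge\exp\big(J/2^{Ck}\big).\qquad\square$$
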